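# Multi-Objective Ranking with One Label per Query: Optimal Error Using Balanced Stochastic Label Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A product ranker usually serves several objectives, each with its own training label. Stochastic label aggregation keeps one randomly chosen label per query and calls a single-objective learner. Carmel et al. proved that, for two objectives, the minimizers of its *expected* training cost are the models that no mixture of models dominates. The learner, however, sees only the labels that were drawn. We prove an optimality theorem for these labels, for any number of objectives, and for the larger frontier of mixed models. We propose balanced label aggregation, which keeps the label probabilities and correlates the draws. For linear rankers with $d\ge3$ features and $n$ queries, it reaches every mixed trade-off within $O(n^{-1/2-1/(2d-2)})$, with a constant independent of the number of objectives. We prove that no way of selecting labels has a smaller order of error, whereas independent draws have error $\Theta(n^{-1/2})$. For tree ensembles of fixed size the error is $1/n$ up to logarithmic factors. If each query is repeated sufficiently often, the whole mixed frontier is attained exactly.

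**KEYWORDS:** multi-objective ranking optimization, stochastic label aggregation, Pareto frontier, discrepancy

## 1 INTRODUCTION

A product search engine is judged by several criteria, such as the relevance of its results and the purchases they lead to. Each criterion supplies a label for the training data, while a standard Learning-to-Rank (LTR) algorithm accepts only one. Label aggregation bridges this gap by reducing the labels of a query to a single label.

Carmel, Haramaty, Lazerson and Lewin-Eytan [4] suggested choosing that label at random, independently for each query, from a distribution $\alpha$. Their main theorem identifies the resulting family of models with $\mathrm{Par}(\mathcal M|\mathcal M^*)$, the set of models that no mixed model dominates. The theorem treats two objectives and describes only the pure models of the frontier. It also minimizes the cost *after* averaging over the random labels, whereas an actual run first draws the labels and then minimizes. It therefore leaves open which trade-offs can be learned from one label per query, and how the labels should be drawn.

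In this work we address both questions. We regard the random output of a training run as a mixed model. We require that it be nearly undominated for every $\alpha$, and that every mixed model be nearly matched, in all objectives at once, by some $\alpha$. We then introduce *balanced label aggregation*. Each query still receives label $j$ with probability $\alpha_j$, so the guarantee of [4] is retained, but the errors made on different queries cancel.

Theorem 1 bounds the error of this method for any number of objectives. Theorem 2 shows that the bound for linear rankers is optimal, even among methods that know the target. In particular, the equality of [4] can fail for drawn labels: an optimal model may be missed by every selection of labels. Theorem 3 determines the error of independent draws, which is polynomially larger. Table 1 summarizes the rates. As in [4], all costs are measured on the training sample.

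**Table 1: Worst-case error for the misranking loss and any number $k\ge2$ of objectives**

| Model class | Independent draws | Balanced draws |
|---|---|---|
| Linear rankers, $d\ge 3$ features | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2-1/(2d-2)})$, optimal |
| Any class of VC dimension $v\ge2$ | $\Theta(\sqrt{v/n})$ | $O(n^{-1/2-1/(2v)})$ |
| Fixed-size ensembles of trees of depth $\ge2$, at most $m$ products per query | $\Theta(n^{-1/2})$ | $\mathrm{polylog}(nm)/n$ |

## 2 RELATED WORK

The relation between weighted sums of objectives and the Pareto frontier of a convex problem is classical, for any number of objectives [7]. The theorem of Carmel et al. [4], the closest result to ours, is of this type. Mahapatra et al. [17] accordingly treated stochastic aggregation as a form of linear scalarization, yet found that it usually performed worse in their experiments. Lukasik et al. [15] characterized the Bayes-optimal scorers of loss aggregation and deterministic label aggregation in bipartite ranking. Súkeník and Lampert [22] and Wegel et al. [24] gave statistical guarantees for multi-objective learning. To our knowledge, the least error attainable by selecting one label per query has not been determined before.

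Our techniques come from discrepancy theory. Rounding one binary digit at a time is due to Lovász et al. [13]. Reis and Rothvoss [21] used it for the approximate Carathéodory problem, and the series in Proposition 2 is the analogue of theirs with one choice per query. Related selection problems were studied by Doerr and Srivastav [6] and Ambrus and Bozzai [2], and were applied to multi-objective combinatorial optimization by Glaßer et al. [8]. Replacing independent sampling by balanced sampling also underlies work on coresets [12] and experimental design [9].

Proposition 3 adapts Matoušek's chaining argument [19], and the standard dyadic decomposition of boxes [20], to ranking losses. Our lower bound uses Alexander's theorem on halfspaces [1, 5]. That theorem shows only that some model has an inaccurate cost, so an additional construction is needed to keep the *minimizer* away from the target. Finally, Proposition 1 uses the fixed-point argument for variational inequalities [10]. Mansour et al. [18] used Brouwer's theorem in a similar spirit to choose weights in domain adaptation.

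## 3 MULTI-OBJECTIVE LEARNING TO RANK

### 3.1 Background

**3.1.1 Losses and Costs.** A sample consists of instances $I_1,\dots,I_n$. Each has a query, between 2 and $m$ products, and $k\ge2$ labelings $\ell_1,\dots,\ell_k$ of these products. A model $M\in\mathcal M$ ranks the products by their scores $M(q,p)$, breaking ties by a fixed order of the catalog. Its loss on $I_i$ under $\ell_j$ is $\mathrm{Loss}_j(I_i,M)\in[0,1]$. Its cost vector $\mathrm{Cost}(M)$ has coordinates
$$\mathrm{Cost}_j(M)=\frac1n\sum_{i=1}^n\mathrm{Loss}_j(I_i,M).$$

We refer to three kinds of loss.

- The *misranking loss* is the fraction of pairs $(a,b)$ with $\ell_j(a)>\ell_j(b)$ for which $b$ is ranked above $a$. It is zero if there are no such pairs.
- A *rank-based loss* depends on $M$ only through its ranking of the instance. Examples are the misranking loss and $1-\mathrm{NDCG}$.
- A *pairwise loss* has the form $\sum_{a,b}\omega^{ij}_{ab}\,\phi_{ab}(M(q,a)-M(q,b))$. The weights are nonnegative, do not depend on $M$, and sum to at most 1. Each $\phi_{ab}$ is one of two fixed functions $\mathbb R\to[0,1]$, according to which product wins ties. Examples are the misranking loss and rescaled pairwise cross-entropy with bounded scores.

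A *mixed model* is a finitely supported distribution over $\mathcal M$, and its cost is the expected cost. Following [4], $\mathcal M^*$ is the set of mixed models and $\mathrm{Par}(\mathcal M^*)$ is its Pareto frontier. The pure models on this frontier form $\mathrm{Par}(\mathcal M|\mathcal M^*)$.

**3.1.2 Model Classes.** Each model defines a Boolean function on pairs of products of a query, indicating whether the first is ranked above the second. The *VC dimension* of $\mathcal M$ is that of these functions. The class has *growth exponent* $D$ if, for some constant $K$, they take at most $Ks^D$ patterns on any $s\ge1$ pairs. By Sauer's lemma, VC dimension $v$ gives growth exponent $v$.

Suppose that query-product pairs are described by arbitrary feature vectors $x\in\mathbb R^d$. The *linear rankers* are the models $\langle w,x\rangle$ with $w\in\mathbb R^d$. They have growth exponent $d-1$, because $s$ hyperplanes through the origin determine $O(s^{d-1})$ faces.

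A *$J$-box model* is constant on each cell of some partition of $\mathbb R^d$ into at most $J$ axis-parallel boxes. Ensembles with a fixed number of trees of fixed depth are $J$-box models for a fixed $J$. They take polynomially many patterns, so their VC dimension is finite. It is at least 2 when the depth is at least 2.

**3.1.3 Aggregation Schemes.** A *selection* $\sigma\in[k]^n$ keeps one label per instance. The learner returns a minimizer $\mathcal A(\sigma)$ of
$$\mathrm{Cost}_\sigma(M)=\frac1n\sum_{i=1}^n\mathrm{Loss}_{\sigma_i}(I_i,M).$$
We assume that minimizers exist, and allow any fixed rule for choosing among them.

Let $\Lambda$ be the probability simplex in $\mathbb R^k$. A *scheme* assigns to each $\alpha\in\Lambda$ a distribution over selections, which may depend on the sample. It is *continuous* if the probability of each selection is continuous in $\alpha$. The *independent scheme* of [4] draws the $\sigma_i$ independently from $\alpha$, and is continuous.

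### 3.2 Balanced Label Aggregation

An *exchange* is a triple $(i,j,j')$. Its effect on a model is
$$g(M)=\mathrm{Loss}_j(I_i,M)-\mathrm{Loss}_{j'}(I_i,M).$$
Let $\mathrm{disc}(N)$ be the least number with the following property. Every list of at most $N$ exchanges, possibly with repetitions, has signs $\chi_r\in\{\pm1\}$ such that
$$\Big|\sum_r\chi_r\,g_r(M)\Big|\le\mathrm{disc}(N)\qquad\text{for all }M\in\mathcal M.\tag{1}$$

Let $T=\lceil\log_2(nk)\rceil$. Given $\alpha$, the *balanced scheme* proceeds as follows.

1. Round $\alpha$ by systematic sampling [16]. Draw $U$ uniformly from $[0,1)$, put $S_j=\alpha_1+\dots+\alpha_j$ and $S_0=0$, and set
$$\beta_j=2^{-T}\big(\lfloor2^TS_j+U\rfloor-\lfloor2^TS_{j-1}+U\rfloor\big).$$
Let $Y$ be the $n\times k$ matrix whose rows all equal $\beta\in\Lambda$.
2. For $t=T,\dots,1$, pair up within each row the entries that are odd multiples of $2^{-t}$. Regard each pair as an exchange $(i,j,j')$, and choose signs satisfying (1) with $N=2^{t-1}n$. Both choices follow a fixed rule that depends only on $Y$ and $t$. Multiply all the signs by one fair random sign. For each exchange with resulting sign $\chi$, add $\chi2^{-t}$ to $Y_{ij}$ and subtract it from $Y_{ij'}$.
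3. Let $\sigma_i$ be the position of the 1 in row $i$.

To see that this is well defined, suppose that before round $t$ each row lies in $\Lambda$ and consists of multiples of $2^{-t}$. The number of odd multiples in a row is then even and at most $2^t$. Hence the pairing exists and has at most $2^{t-1}n$ pairs. After the round, each row still lies in $\Lambda$ and consists of multiples of $2^{-(t-1)}$. The final rows are therefore unit vectors.

## 4 THEORETICAL ANALYSIS

### 4.1 Solution Concept

For a given scheme, let $M_\alpha\in\mathcal M^*$ be the distribution of $\mathcal A(\sigma)$. Thus $\mathrm{Cost}(M_\alpha)$ is the expected cost of the model returned by one run. We call the scheme *$\varepsilon$-optimal* if it has two properties.

- **Soundness.** For every $\alpha$, no $M^*\in\mathcal M^*$ satisfies $\mathrm{Cost}_j(M^*)<\mathrm{Cost}_j(M_\alpha)-\varepsilon$ for all $j$.
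- **Coverage.** For every $M^*\in\mathcal M^*$, some $\alpha$ satisfies $\mathrm{Cost}_j(M_\alpha)\le\mathrm{Cost}_j(M^*)+\varepsilon$ for all $j$.

These correspond to the two inclusions in the theorem of [4]. Soundness refers to weak Pareto optimality, since an objective of weight zero cannot break ties. The same qualification applies to [4] when a label has probability zero.

Coverage asks for more than linear scalarization provides. If there are just two models, with costs $(0,1)$ and $(1,0)$, every minimizer of a weighted sum misses the mixed optimum $(1/2,1/2)$ by $1/2$. Carmel et al. reach such points by mixing separately trained models. The next proposition shows that the randomness of the labels can perform the mixing at a single parameter value. Write $\mathrm{opt}(\alpha)=\inf_{M\in\mathcal M}\alpha\cdot\mathrm{Cost}(M)$.

**Proposition 1.** *A continuous scheme that satisfies $\alpha\cdot\mathrm{Cost}(M_\alpha)\le\mathrm{opt}(\alpha)+\varepsilon$ for all $\alpha\in\Lambda$ is $\varepsilon$-optimal.*

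*Proof.* Every mixed model has $\alpha\cdot\mathrm{Cost}(M^*)\ge\mathrm{opt}(\alpha)$, which gives soundness.

For coverage, fix $M^*$ and let $f(\alpha)=\mathrm{Cost}(M_\alpha)-\mathrm{Cost}(M^*)$. This function is continuous because there are finitely many selections. By Brouwer's theorem, some $\alpha$ equals the Euclidean projection of $\alpha+f(\alpha)$ onto $\Lambda$. This means that $f(\alpha)\cdot(\beta-\alpha)\le0$ for all $\beta\in\Lambda$. Taking $\beta$ to be each unit vector gives
$$f_j(\alpha)\le\tau:=\alpha\cdot f(\alpha)\quad\text{for all }j,\qquad\text{with equality if }\alpha_j>0.\tag{2}$$
The equality holds because $\tau$ is the $\alpha$-weighted average of the $f_j(\alpha)$. By hypothesis, $\tau\le\varepsilon$. □

### 4.2 Optimality

We first show that every selection drawn by the balanced scheme gives nearly the intended cost to every model. Define
$$\varepsilon_n=\frac1n+\sum_{s\ge0}\frac{\mathrm{disc}(2^sn)}{2^sn}.$$

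**Proposition 2.** *The balanced scheme is continuous and has $\Pr[\sigma_i=j]=\alpha_j$. Every selection that it draws satisfies*
$$|\mathrm{Cost}_\sigma(M)-\alpha\cdot\mathrm{Cost}(M)|\le\varepsilon_n/2\qquad\text{for all }M\in\mathcal M.$$

*Proof.* With a common $U$, two parameters $\alpha,\alpha'$ give different vectors $\beta$ with probability at most $2^T\sum_j|S_j-S'_j|$. The later steps depend on $\alpha$ only through $\beta$, so the scheme is continuous. Since $\mathbb E\lfloor y+U\rfloor=y$, we have $\mathbb E\beta=\alpha$. The fair sign preserves the expectation of $Y$ in each round, which gives the marginals.

Next, $\|\beta-\alpha\|_1\le k2^{-T}\le1/n$. The entries of $\beta-\alpha$ sum to zero and costs lie in $[0,1]$, so $|(\beta-\alpha)\cdot\mathrm{Cost}(M)|\le1/(2n)$.

The quantity $\frac1n\sum_{i,j}Y_{ij}\mathrm{Loss}_j(I_i,M)$ starts at $\beta\cdot\mathrm{Cost}(M)$ and ends at $\mathrm{Cost}_\sigma(M)$. By (1), round $t$ changes it by at most $2^{-t}\mathrm{disc}(2^{t-1}n)/n$. Summing over $t$ completes the proof. □

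**Proposition 3.** *The following bounds hold for every sample and every $k$.*

*(a) If $\mathcal M$ has growth exponent $D>1$, then $\mathrm{disc}(N)\le CN^{1/2-1/(2D)}$ for the misranking loss, where $C=C(K,D)$. The same holds for every rank-based loss with $C=C(K,D,m)$.*

*(b) If $\mathcal M$ consists of $J$-box models and the loss is pairwise, then $\mathrm{disc}(N)\le C(d)J^2\log^{4d}(2Nm)$.*

*Proof.* See Appendix A.1. □

#### 4.2.1 Optimality of Balanced Label Aggregation

**Theorem 1.** *For any number of objectives, the balanced scheme is $\varepsilon_n$-optimal. Moreover:*

*(a) Under the assumptions of Proposition 3(a), $\varepsilon_n=O(n^{-1/2-1/(2D)})$. For linear rankers with $d\ge3$, this is $O(n^{-1/2-1/(2d-2)})$.*

*(b) Under the assumptions of Proposition 3(b), $\varepsilon_n=O(J^2\log^{4d}(2nm)/n)$.*

*(c) Suppose that the models have finitely many cost vectors, as they do for any rank-based loss. For all sufficiently large $r$, the scheme is $0$-optimal on the sample that repeats each instance $r$ times. Every cost vector of $\mathrm{Par}(\mathcal M^*)$ then equals $\mathrm{Cost}(M_\alpha)$ for some $\alpha$.*

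*The constants in (a) and (b) depend only on the parameters named in Proposition 3, and in particular not on $k$.*

*Proof.* For every drawn $\sigma$ and every $M\in\mathcal M$, Proposition 2 gives
$$\alpha\cdot\mathrm{Cost}(\mathcal A(\sigma))\le\mathrm{Cost}_\sigma(\mathcal A(\sigma))+\frac{\varepsilon_n}2\le\mathrm{Cost}_\sigma(M)+\frac{\varepsilon_n}2\le\alpha\cdot\mathrm{Cost}(M)+\varepsilon_n.\tag{3}$$
Take the infimum over $M$, average over $\sigma$, and apply Proposition 1. Parts (a) and (b) follow by substituting Proposition 3 into the series for $\varepsilon_n$. Part (c) is proved in Appendix A.2. □

If the learner minimizes only up to an additive error $\eta$, the same proof gives $(\varepsilon_n+\eta)$-optimality.

#### 4.2.2 A Matching Lower Bound

We now show that the rate for linear rankers cannot be improved. The bound applies to all selections, so it assumes neither continuity nor prescribed marginals.

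**Theorem 2.** *Consider linear rankers with $d\ge3$ and the misranking loss. There is $c=c(d)>0$ such that the following holds for all $k\ge2$ and all sufficiently large $n$. Some sample of $n$ instances, with binary labels and at most three products per query, has a model $M^\circ\in\mathrm{Par}(\mathcal M|\mathcal M^*)$ for which every mixture $M^*$ of the models $\mathcal A(\sigma)$, $\sigma\in[k]^n$, satisfies*
$$\max_j\big(\mathrm{Cost}_j(M^*)-\mathrm{Cost}_j(M^\circ)\big)\ge c\,n^{-1/2-1/(2d-2)}.$$

*Proof.* We take $\ell_j=\ell_2$ for $j>2$, so it suffices to treat $k=2$. Put $D=d-1$ and $N=\lfloor n/2\rfloor$.

Alexander's theorem [1, 5] provides points $z_1,\dots,z_N\in\mathbb R^D$ with the following property. For every $\chi\in\{\pm1\}^N$, some halfspace cuts out a set $S\subseteq[N]$ such that
$$|\chi(S)|\ge H:=c_DN^{1/2-1/(2D)},\qquad\text{where }\chi(S)=\sum_{i\in S}\chi_i.$$
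Here $0<c_D\le1$ depends only on $D$.

*Placing the points.* Write each of the finitely many sets cut out by halfspaces as $S=\{i:\langle u,z_i\rangle>b\}$, with no point on the boundary and with $u_1\ne0$. Let $x_i=z_i+Re_1$ for a large $R$. The vector $\theta=u/(b+Ru_1)$ satisfies
$$\langle\theta,x_i\rangle=1+\frac{\langle u,z_i\rangle-b}{b+Ru_1}.$$
Call $\theta$ *admissible* if every $\langle\theta,x_i\rangle$ is positive and different from 1, and let $W_\theta=\{i:\langle\theta,x_i\rangle>1\}$. For large $R$, all the vectors $\theta$ above are admissible, and $W_\theta$ is $S$ or its complement. Also, $e_1$ is admissible with $W_{e_1}=[N]$. Since $\chi(S)=\chi([N])-\chi([N]\setminus S)$, we obtain
$$\text{for every }\chi,\text{ some admissible }\theta\text{ has }|\chi(W_\theta)|\ge H/2.\tag{4}$$

*The sample.* Let $t=\lfloor H/(9D)\rfloor$ and $\kappa=1/\max_i\|x_i\|_1$. We use three types of instances.

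- For each $i\le N$, a *conflict instance* has three products with features $(x_i,1)$, $0$ and $(x_i,-1)$. Their labels are $(0,1,0)$ under $\ell_1$ and $(1,0,1)$ under $\ell_2$.
- For each $p\le D$ and each sign, there are $t$ copies of an *anchor instance* with two products, whose features are $(\pm e_p,\kappa)$ and $0$. Both labelings are $(1,0)$, and the first product loses ties.
- The remaining $n-N-2Dt\ge0$ instances have all labels zero, and hence zero loss.

The two losses on a conflict instance always sum to 1. For $w=(\theta,1)$, its $\ell_1$-loss is $0$ if $\langle\theta,x_i\rangle<-1$, is $1/2$ if $|\langle\theta,x_i\rangle|<1$, and is $1$ if $\langle\theta,x_i\rangle>1$.

Call $w=(\theta,w_d)$ *anchored* if it has zero loss on all anchors, that is, if $|\theta_p|<\kappa w_d$ for all $p$. An anchored model has $|\langle\theta,x_i\rangle|<w_d$, so it loses $1/2$ on each conflict instance under either label.

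Let $M^\circ$ be the anchored model $w=e_d$. Both its costs equal $N/(2n)$, whereas every model has $\mathrm{Cost}_1+\mathrm{Cost}_2\ge N/n$. Hence $M^\circ\in\mathrm{Par}(\mathcal M|\mathcal M^*)$.

*No selection yields an anchored model.* Fix $\sigma$. On the conflict instances, set $\chi_i=1$ if $\sigma_i=1$ and $\chi_i=-1$ otherwise, and take $\theta$ from (4). The models $(\pm\theta,1)$ have total selected loss $N/2\pm\chi(W_\theta)/2$ on these instances. Including the anchors, one of them has total selected loss at most
$$N/2-H/4+2Dt<N/2.$$
Every anchored model has total selected loss $N/2$, so $\mathcal A(\sigma)$ is not anchored.

Thus $\mathcal A(\sigma)$ misranks at least $t$ anchors under both labels, and satisfies $\mathrm{Cost}_1+\mathrm{Cost}_2\ge(N+2t)/n$. This inequality passes to mixtures. One of the two costs of $M^*$ therefore exceeds that of $M^\circ$ by at least $t/n=\Omega(n^{-1/2-1/(2D)})$. □

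Three products are necessary for such an example. With two, selections can reach even the Pareto-optimal models that mixtures dominate.

**Proposition 4.** *Suppose that every query has two products and the loss is rank-based. For every $M\in\mathcal M$, some $\sigma$ satisfies $\mathrm{Cost}(\mathcal A(\sigma))\le\mathrm{Cost}(M)$.*

*Proof.* Let $\sigma_i$ maximize the change in loss caused by reversing the order that $M$ gives to $I_i$. Then for every $M'$ and $j$,
$$\mathrm{Cost}_j(M')-\mathrm{Cost}_j(M)\le\mathrm{Cost}_\sigma(M')-\mathrm{Cost}_\sigma(M).$$
The right side is nonpositive for $M'=\mathcal A(\sigma)$. □

#### 4.2.3 Sub-Optimality of Independent Label Aggregation

Call a scheme *exchangeable* if, for each $\alpha$, the distribution of $\sigma$ is invariant under permuting instances that have identical label lists. This includes the independent scheme, random assignment in fixed proportions, and independent draws whose probabilities depend on the labels of the instance.

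**Theorem 3.** *Let $\mathcal M$ have finite VC dimension $v\ge2$, and consider the misranking loss. There are absolute constants $c,C>0$ such that for all $k\ge2$:*

*(a) The independent scheme is $C\sqrt{v/n}$-optimal on every sample.*

*(b) For every $n\ge Cv$, there is a sample on which no exchangeable scheme is $c\sqrt{v/n}$-optimal.*

*Proof.* See Appendix A.3. □

**Discussion.** Independent draws introduce an error of order $n^{-1/2}$, which is also the usual order of statistical sampling error. Balanced draws make the aggregation error a lower-order term. By Theorem 3(b), this gain requires distinguishing between queries with the same labels. Our scheme does so by using the features and all $k$ labelings, so it gives up the ability of the independent scheme to work with partially labeled data.

## 5 SUMMARY

We strengthened the optimality theorem for stochastic label aggregation so that it applies to the drawn labels, to any number of objectives, and to the whole mixed frontier. Balanced draws improve polynomially on independent draws for every class of finite VC dimension at least two, and they attain the optimal order of error for linear rankers.

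The analysis is theoretical. Its constants can be large, particularly for tree ensembles, and the parameter for a given target is obtained from a fixed-point theorem. Finding this parameter efficiently and evaluating balanced draws on search logs remain for future work.

## A APPENDIX

### A.1 Proof of Proposition 3

We use three known results.

- **Packing** ([11]; [20, Lemma 5.14]). Let $\mu$ be uniform on a finite multiset, and let $0<\rho\le1$. Consider functions from a Boolean class, any two of which disagree on a set of $\mu$-measure greater than $\rho$. If the class has growth exponent $D>1$, there are at most $C(K,D)\rho^{-D}$ of them. If it has VC dimension $v$, there are at most $e(v+1)(2e/\rho)^v$.
- **Partial coloring** ([14, Theorem 4], with its tolerance sent to zero by compactness). Let $y\in[-1,1]^N$. Take finitely many vectors $u_l\in\mathbb R^N$ and thresholds $\lambda_l\ge0$ with $\sum_le^{-\lambda_l^2/16}\le N/16$. Then some $y'\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|\langle y'-y,u_l\rangle|\le\lambda_l\|u_l\|_2$ for all $l$.
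- **Beck–Fiala** [3]. Any finite list of vectors of $\ell_1$-norm at most $B$ has a signed sum of $\ell_\infty$-norm at most $2B$.

**Part (a).** Fix a list of $N$ exchanges. Let $g(M)=(g_1(M),\dots,g_N(M))$ and $G=\{g(M):M\in\mathcal M\}\subseteq[-1,1]^N$. The set $G$ is finite because the loss is rank-based.

*First stage: nets.* Let $E(M,M')$ be the set of pairs that $M$ and $M'$ order differently. For each exchange $r$, we choose a rational probability measure $\mu_r$ on the ordered pairs of its instance such that
$$|g_r(M)-g_r(M')|^2\le B\,\mu_r(E(M,M')).$$

For the misranking loss, let $\mu_r$ dominate the average of the pair weights of the two labelings. The difference is then at most $2\mu_r(E)$, so $B=4$ suffices. For a general rank-based loss, take $\mu_r$ uniform. Different rankings give $\mu_r(E)\ge m^{-2}$, so $B=4m^2$ suffices.

With $\mu=\frac1N\sum_r\mu_r$, we obtain
$$\frac1N\|g(M)-g(M')\|_2^2\le B\,\mu(E(M,M')).\tag{5}$$
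Being rational, $\mu$ is uniform on a finite multiset. Apply the packing bound to a maximal separated family with $\rho=\delta^2/B$. For $0<\delta\le1$, this gives a subset of $G$ that is a $\delta\sqrt N$-net and has size at most $K'\delta^{-2D}$. The constant $K'\ge1$ depends only on $K$, $D$ and $B$.

*Second stage: one partial coloring.* We claim that any $y\in[-1,1]^N$ can be moved to some $y'\in[-1,1]^N$ with at least half its coordinates equal to $\pm1$, so that
$$|\langle y'-y,g\rangle|\le C'N^{1/2-1/(2D)}\qquad\text{for all }g\in G.\tag{6}$$
Here $C'$ depends only on $K'$ and $D$. If $N<32K'$, any rounding has error at most $64K'$, which suffices.

Otherwise, let $s_0\ge0$ be the largest integer with $K'2^{2Ds_0}\le N/32$. For $s\ge s_0$, let $G_s$ be the net for $\delta=2^{-s}$. We stop when $G_s=G$, which eventually happens because $G$ is finite.

Give threshold 0 to each vector in $G_{s_0}$. For $s>s_0$, link each vector of $G_s$ to a nearest vector of $G_{s-1}$. Their difference has length at most $2^{1-s}\sqrt N$, and we give it the threshold
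$$\lambda_s=4\sqrt{(2D+1)(s-s_0)\ln2}.$$
The sum in the partial coloring condition is at most
$$K'2^{2Ds_0}\sum_{l\ge0}2^{-l}\le N/16.$$
Every $g\in G$ is a vector of $G_{s_0}$ plus one such difference from each later level. Hence the resulting $y'$ satisfies
$$|\langle y'-y,g\rangle|\le\sum_{s>s_0}\lambda_s2^{1-s}\sqrt N=O\big(\sqrt D\,2^{-s_0}\sqrt N\big).$$
The maximality of $s_0$ gives $2^{-s_0}<2(32K'/N)^{1/(2D)}$, which proves (6).

*Third stage: iteration.* Start from $y=0$ and repeatedly apply (6) to the list of exchanges whose coordinates are not yet $\pm1$. Its length at least halves each time. Since $1/2-1/(2D)>0$, the errors are bounded by a geometric series with sum $O(N^{1/2-1/(2D)})$.

**Part (b).** Fix at most $N$ exchanges, and let $\phi_1,\phi_2$ be the two functions defining the loss. For an exchange $r=(i,j,j')$ and $l\in\{1,2\}$, define a signed measure $\nu_{r,l}$ on $\mathbb R^{2d}$. It places mass $\omega^{ij}_{ab}-\omega^{ij'}_{ab}$ at the feature pair $(x_a,x_b)$ for each pair with $\phi_{ab}=\phi_l$. The two measures have total absolute mass at most 2, and
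$$g_r(M)=\sum_{l=1}^2\int\phi_l\big(M(x)-M(x')\big)\,d\nu_{r,l}(x,x').$$
Each integrand takes a constant value in $[0,1]$ on each cell of a partition of $\mathbb R^{2d}$ into at most $J^2$ boxes.

At most $Nm$ values occur in each coordinate. Replace them by their ranks in $\{1,\dots,2^h\}$, where $h=\lceil\log_2(2Nm)\rceil$. Each point lies in $(h+1)^{2d}$ products of dyadic intervals, and each box is a disjoint union of at most $(2h)^{2d}$ such products.

The vector $(\nu_{r,l}(Q))_{l,Q}$, where $Q$ ranges over the dyadic products, therefore has $\ell_1$-norm at most $2(h+1)^{2d}$. The Beck–Fiala theorem gives signs with $|\sum_r\chi_r\nu_{r,l}(Q)|\le4(h+1)^{2d}$ for all $l$ and $Q$. Consequently, every model satisfies
$$\Big|\sum_r\chi_rg_r(M)\Big|\le8J^2(2h)^{2d}(h+1)^{2d}.\qquad\square$$

### A.2 Proof of Theorem 1(c)

Repeating the instances changes neither the cost vectors nor the function $\mathrm{disc}$. Identical exchanges can be cancelled in pairs, so $\mathrm{disc}(N)\le nk^2$ for all $N$. The error bound $\varepsilon$ for the repeated sample is therefore at most $(1+2nk^2)/(rn)$, which tends to zero as $r$ grows.

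For a nonempty $Z\subseteq[k]$ and a nonempty set $V$ of cost vectors of pure models, define
$$\gamma(Z,V)=\min_{\beta\in\Lambda,\ \mathrm{supp}\,\beta\subseteq Z}\ \max_{y\in V}\big(\beta\cdot y-\mathrm{opt}(\beta)\big)\ge0.$$
The minimum is attained by continuity and compactness. There are finitely many pairs $(Z,V)$. Take $r$ so large that $\varepsilon$ is smaller than every positive value of $\gamma$.

Fix $\alpha$. Let $Z$ be its support, and let $V$ consist of the cost vectors returned with positive probability. By (3), $\gamma(Z,V)\le\varepsilon$, so $\gamma(Z,V)=0$. Hence some $\beta\in\Lambda$ supported in $Z$ satisfies
$$\beta\cdot\mathrm{Cost}(M_\alpha)=\mathrm{opt}(\beta).$$
This proves soundness with error zero.

Given $M^*$, choose $\alpha$ as in (2), and take the corresponding $\beta$. Since $f_j(\alpha)=\tau$ on $Z$,
$$\tau=\beta\cdot f(\alpha)=\mathrm{opt}(\beta)-\beta\cdot\mathrm{Cost}(M^*)\le0.$$
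By (2), $\mathrm{Cost}(M_\alpha)\le\mathrm{Cost}(M^*)$. If $M^*\in\mathrm{Par}(\mathcal M^*)$, the two vectors must be equal. □

### A.3 Proof of Theorem 3

**Part (a).** For every fixed model $M'$,
$$\alpha\cdot\mathrm{Cost}(\mathcal A(\sigma))\le\mathrm{Cost}_\sigma(M')+\sup_M\big(\alpha\cdot\mathrm{Cost}(M)-\mathrm{Cost}_\sigma(M)\big).$$
The first term on the right has expectation $\alpha\cdot\mathrm{Cost}(M')$.

Let $\sigma'$ be an independent copy of $\sigma$, and let $g_i$ be the effect of the exchange $(i,\sigma'_i,\sigma_i)$. Jensen's inequality and the symmetry between $\sigma_i$ and $\sigma'_i$ give
$$\alpha\cdot\mathrm{Cost}(M_\alpha)-\mathrm{opt}(\alpha)\le\frac1n\,\mathbb E\sup_M\sum_i\xi_ig_i(M),$$
where the $\xi_i$ are independent fair signs.

Condition on $\sigma$ and $\sigma'$. By (5) with $B=4$ and the VC packing bound, the vectors $g(M)$ have a $\delta\sqrt n$-net of size
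$$\mathcal N(\delta)\le e(v+1)(8e/\delta^2)^v\qquad(0<\delta\le2).$$
Dudley's entropy inequality [23, Section 8.1] bounds the conditional expectation of the supremum by an absolute constant times $\sqrt n\int_0^2\sqrt{\ln\mathcal N(\delta)}\,d\delta$. This is $O(\sqrt{vn})$, and Proposition 1 completes the proof.

**Part (b).** Again take $\ell_j=\ell_2$ for $j>2$. Let $u=\lfloor v/2\rfloor$, and choose $2u$ pairs $(a_p,b_p)$ that the class orders in all possible ways. Put $h=\lfloor n/(4u)\rfloor$ and $t=\lfloor c_0\sqrt h\rfloor$, where $c_0\le1$ is a small absolute constant fixed below. If $n\ge Cv$ and $C$ is large enough, then $t\ge1$.

For each pair, create the following two-product instances:

- $h$ conflict instances, with $\ell_1=(1,0)$ and $\ell_2=(0,1)$;
- $t$ instances on which both labels prefer $a_p$ if $p$ is odd, and $b_p$ if $p$ is even.

Pad the sample to size $n$ with instances whose labels are all zero.

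Let $M^\circ$ follow all the unanimous preferences. Both its costs equal $uh/n$. A model that differs from $M^\circ$ on $z$ of the pairs has
$$\mathrm{Cost}_1+\mathrm{Cost}_2=(2uh+2tz)/n.\tag{7}$$

Fix an exchangeable scheme and any $\alpha$. Among the conflict instances of pair $p$, let $X_p$ be the number assigned $\ell_1$ minus the number assigned another label. The class orders the pairs freely, so a minimizer is optimal on each pair separately. It can agree with $M^\circ$ on both pairs 1 and 2 only on the event
$$F=\{X_1\ge-t,\ X_2\le t\}.$$
By exchangeability, $F$ has the same probability as $F'=\{X_2\ge-t,\ X_1\le t\}$. Hence
$$2\Pr[F]\le1+\Pr[F\cap F']=1+\Pr\big[|X_1|\le t,\ |X_2|\le t\big].$$

Condition on the number $L$ of these $2h$ conflict instances that receive $\ell_1$. They form a uniformly random $L$-subset. The last event requires $|L-h|\le t\le\sqrt h$. In that range, Stirling's formula shows that each value of $X_1$ has conditional probability at most
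$$\binom h{\lfloor h/2\rfloor}^2\Big/\binom{2h}L\le\frac{C_1}{\sqrt h},$$
where $C_1$ is absolute. Thus $\Pr[F\cap F']\le(2t+1)C_1/\sqrt h\le3c_0C_1$. Choosing $c_0\le1/(6C_1)$ gives $\Pr[F]\le3/4$.

The same argument applies to pairs $2l-1$ and $2l$ for every $l\le u$, so $\mathbb Ez\ge u/4$. By (7), one of the costs of $M_\alpha$ exceeds that of $M^\circ$ by at least $tu/(4n)=\Omega(\sqrt{v/n})$. This holds for every $\alpha$, so coverage fails. □
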